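\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\newcommand{\cE}{\mathcal E}
\newcommand{\Pe}{P_{e,\mathrm{opt}}^{(M)}}
\newcommand{\xa}{\xi_{\mathrm{acr}}}
\newcommand{\xin}{\xi_{\mathrm{in}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the Chernoff bounds for quantum ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Samples from a quantum ensemble carry labels that reveal which states coincide, but not which states they are. Yao and Zhuang bounded the error exponent for testing between two such ensembles, and determined it for uniform pure-state ensembles. We give a short proof of their whole theorem, whose only asymptotic input is the classical Chernoff theorem. Its hardest part, the exact pure-state exponent, reduces to counting binary strings: the tester checks one candidate labeling at a time and discards it at its first failure. This replaces a joint measurement and a compactness argument by single-sample measurements with an explicit error bound. We also shorten the derivation of the $t^{-2}$ scaling for state $t$-designs.
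\end{abstract}

\maketitle

State designs~\cite{AE}, projected ensembles~\cite{Cotler} and optical constellations~\cite{Helstrom} are collections of quantum states whose members have no preferred names. Yao and Zhuang~\cite{YZ} asked how well two such collections can be told apart from samples. Their main theorem places the error exponent between two Chernoff quantities, and shows that it equals the larger one for uniform pure-state ensembles.

The two general bounds in Ref.~\cite{YZ} are deduced from the binary~\cite{Audenaert,NS} and multiple~\cite{Li} quantum Chernoff theorems. The latter now has shorter proofs, by Cheng and Liu~\cite{CL} through the quantum union bound~\cite{Gao,OV}, and by Lee and Lami~\cite{LL} through the pretty good measurement. None of these results gives the exact pure-state exponent, because they also charge for confusing two labelings of the same ensemble. Results on composite hypotheses with rank-one states~\cite{MSW} or disjoint supports~\cite{FMVW} do not apply either: labeled ensembles have higher rank, and their supports can intersect. Reference~\cite{YZ} instead projects onto a span of product vectors, and controls the projector by a singular-value bound, uniform over all sample sizes and label patterns, that is proved by compactness.

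In this work we remove that step. We apply the sequential testing receiver of Nair, Guha and Tan~\cite{NGT}, designed to identify one of several pure states, to the supports of the labelings of one ensemble. The tester only asks whether some labeling survives, so confusion between labelings costs nothing. We also prove the two general bounds in full. For these the ideas are known. We use the inequality of Nussbaum and Szko{\l}a~\cite{NS} and the measurement of Cheng and Liu~\cite{CL}, and we obtain the one case of the union bound that is needed from a single identity between amplitudes.

\emph{Ensembles and their labelings.---}
Under hypothesis $H_h$, $h\in\{0,1\}$, which has prior $\eta_h>0$, the source is the ensemble $\cE_h=\{(p_i^{(h)},\rho_i^{(h)})\}_{i=1}^N$ on a separable Hilbert space. It draws $i_1,\dots,i_M$ independently from $p^{(h)}$. The tester receives $\bigotimes_m\rho_{i_m}^{(h)}$ and the equality pattern, which is the partition of the $M$ positions according to the value of $i_m$. We write $\Pe$ for the least Bayes error of any measurement on these data.

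As in Ref.~\cite{YZ}, a permutation $\alpha\in S_N$ defines a labeled state
\begin{equation}
\sigma_{h,\alpha}:=\sum_{\lambda=1}^N\ketbra{\lambda}\otimes p^{(h)}_{\alpha(\lambda)}\rho^{(h)}_{\alpha(\lambda)} .
\end{equation}
Two observations connect these states to $\Pe$.

(a) \emph{Any test on labeled samples bounds $\Pe$ from above by its largest error probability over the inputs $\sigma_{h,\alpha}^{\otimes M}$.} Indeed, the tester can give the blocks of the pattern distinct, uniformly random names in $\{1,\dots,N\}$. This has the same law as showing the labels $\alpha^{-1}(i_m)$ for an independent uniform $\alpha$. Conditioned on $\alpha$, the labeled samples are in the state $\sigma_{h,\alpha}^{\otimes M}$.

(b) \emph{For all $\alpha,\beta$, the least Bayes error between $\sigma_{0,\alpha}^{\otimes M}$ and $\sigma_{1,\beta}^{\otimes M}$ is at most $\Pe$.} Indeed, keeping only the equality pattern of the labels reproduces the original data.

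\emph{The error exponent.---}
Set $Q_s(A,B):=\Tr(A^sB^{1-s})$, where $A^0$ is the support projector, and
\begin{align}
\xi_\pi^{h,h'}&:=-\log\min_{0\le s\le1}\sum_iQ_s\big(p_i^{(h)}\rho_i^{(h)},p_{\pi(i)}^{(h')}\rho_{\pi(i)}^{(h')}\big),\notag\\
\xa&:=\min_{\pi}\xi_\pi^{0,1},\qquad
\xin:=\min_h\min_{\pi\ne\mathrm{id}}\xi_\pi^{h,h}.
\end{align}
We allow the value $+\infty$. For uniform ensembles, $p_i^{(h)}=1/N$, we also set
\begin{equation}
F_{ij}:=\Tr\big(\rho_i^{(0)}\rho_j^{(1)}\big),\quad
F_\star:=\max_\pi\frac1N\sum_iF_{i,\pi(i)} .
\end{equation}
Let $E_-$ and $E_+$ be the lower and upper limits of $-M^{-1}\log\Pe$. The error exponent $E$ is their common value when they agree. The following is Theorem~2 of Ref.~\cite{YZ}, with a finite-sample bound added (proved in Appendix~\ref{app:main}).

\begin{theorem}[Chernoff bounds for ensembles]\label{thm:main}
Any two ensembles of size $N$ satisfy
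\begin{equation}
\min\{\xin,\xa\}\le E_-\le E_+\le\xa .
\end{equation}
If both are uniform and pure, then $E$ exists and $E=\xa=-\log F_\star$. In that case, with $K=N!$ and $M\ge K$,
\begin{equation}
\Pe\le(M+1)^{K-1}F_\star^{M-K+1},
\label{eq:finite}
\end{equation}
and adaptive single-sample measurements suffice for this bound.
\end{theorem}

For uniform pure-state ensembles this includes the form $E=-\log(1-W)$ of Ref.~\cite{YZ}, where $W$ is the optimal transport cost for the costs $1-F_{ij}$. A transport plan is $1/N$ times a doubly stochastic matrix. Such a matrix is a mixture of permutation matrices by the Birkhoff--von Neumann theorem, so $W=1-F_\star$.

\emph{Application to state designs.---}
By a $t$-design we mean a finite uniform pure-state ensemble on $\mathbb C^d$, $d\ge2$, over which $\rho^{\otimes t}$ has its Haar average. The scaling found in Ref.~\cite{YZ} also has a short derivation (see Appendix~\ref{app:design}).

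\begin{theorem}[Scaling for $t$-designs]\label{thm:design}
For $t\ge1$, let $x_{\max}$ be the largest zero of the Jacobi polynomial $J(x):=P^{(d-2,\tau)}_{\lceil t/2\rceil}(2x-1)$, where $\tau=0$ for odd $t$ and $\tau=1$ for even $t$. Any two $t$-designs of equal size satisfy $E\le-\log x_{\max}=O_d(t^{-2})$ and
\begin{equation}
\Pe\ge\tfrac12\Big[1-\sqrt{1-4\eta_0\eta_1x_{\max}^M}\Big].
\label{eq:converse}
\end{equation}
Some such pair has $E\ge1-F_\star\ge1/(6t^2)$.
\end{theorem}

Thus the largest exponent is $\Theta_d(t^{-2})$, and any fixed error below $\min\{\eta_0,\eta_1\}$ needs $\Omega(t^2)$ samples. The converse bounds follow the argument of Ref.~\cite{YZ}, with orthogonality in place of quadrature rules. The last claim was obtained there, with a constant depending on $d$, by randomly rotating a design of optimal order of size~\cite{EMO}. We use a fixed phase shift and need no bound on the size.

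\emph{Discussion.---}
The exact exponent rests on one fact: a tester with $K$ candidates can see at most $K-1$ failures without running out, however many samples it takes. No estimate of the overlaps within an ensemble is needed, and the test depends only on $\cE_1$. The proof also gives $E=\xa$ when $\cE_1$ is uniform and pure and $\cE_0$ is uniform but mixed, since $\rho^s\ge\rho$ then puts the minimum over $s$ at $s=1$. For general ensembles, neither Ref.~\cite{YZ} nor the present argument decides whether $E_-=E_+$.

\clearpage
\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the classical Chernoff theorem~\cite{Chernoff} (see also Theorem~2.1 of Ref.~\cite{NS}): for probability distributions $P,P'$ on a countable set,
\[
\lim_{M\to\infty}-\frac1M\log\sum\min\{P^{\otimes M},P'^{\otimes M}\}=-\log\inf_{0<s<1}\sum P^sP'^{1-s}.
\]
For density operators $A=\sum_ja_j\ketbra{u_j}$ and $B=\sum_kb_k\ketbra{u'_k}$, written in complete orthonormal eigenbases, put
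\[
\Delta(A,B):=\sum_{j,k}\min\{a_j,b_k\}\,|\langle u_j|u'_k\rangle|^2 .
\]
This does not depend on the choice of eigenbases. The distributions $P(j,k)=a_j|\langle u_j|u'_k\rangle|^2$ and $P'(j,k)=b_k|\langle u_j|u'_k\rangle|^2$ turn the two sums in Chernoff's theorem into $\Delta(A^{\otimes M},B^{\otimes M})$ and $Q_s(A,B)$. Since $Q_s$ is continuous on $[0,1]$ and additive over direct sums,
\begin{equation}
\lim_{M\to\infty}-\frac1M\log\Delta\big(\sigma_{h,\alpha}^{\otimes M},\sigma_{h',\beta}^{\otimes M}\big)=\xi^{h,h'}_{\beta\alpha^{-1}} .
\label{eq:rate}
\end{equation}

\paragraph{\textbf{Lower bound.}}
Following Ref.~\cite{CL}, pool the positive eigenvalues of all $2N!$ states $\sigma_{h,\alpha}^{\otimes M}$ into one list $w_1\ge w_2\ge\cdots$, with eigenvectors $v_1,v_2,\dots$, orthonormal within each state. The list can be sorted because only finitely many eigenvalues exceed any positive number. Measure the projectors $\ketbra{v_1},\ketbra{v_2},\dots$ in turn on the joint system. Stop at the first positive outcome and report the $h$ of that vector. If there is none, report $0$.

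Suppose the input is $v_k$, and let $c_j$ be the amplitude for stopping at step $j$. A negative outcome at step $j$ subtracts $c_jv_j$ from the unnormalized state, so the vector reaching step $k$ is $v_k-\sum_{j<k}c_jv_j$. Hence
\[
c_k=1-\sum_{j<k}c_j\langle v_k|v_j\rangle .
\]
The probability $f_k=1-|c_k|^2$ of not stopping at step $k$ is at least $\sum_{j<k}|c_j|^2$. By Cauchy--Schwarz,
\[
f_k\le2|1-c_k|\le2\Big(f_k\sum_{j<k}|\langle v_j|v_k\rangle|^2\Big)^{1/2},
\qquad\text{so}\qquad
f_k\le4\sum_{j<k}|\langle v_j|v_k\rangle|^2 .
\]
Each $\sigma_{h,\alpha}^{\otimes M}$ is the mixture of its own $v_k$ with weights $w_k$, and stopping at step $k$ on input $v_k$ gives the right answer. Observation (a) therefore yields
\[
\Pe\le\sum_kw_kf_k\le4\sum_{j<k}\min\{w_j,w_k\}\,|\langle v_j|v_k\rangle|^2
=4\sum\Delta\big(\sigma_{h,\alpha}^{\otimes M},\sigma_{h',\beta}^{\otimes M}\big).
\]
The last sum is over unordered pairs $(h,\alpha)\ne(h',\beta)$, since two vectors from the same state are orthogonal. The number of pairs does not depend on $M$, so Eq.~\eqref{eq:rate} gives $E_-\ge\min\{\xin,\xa\}$.

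\paragraph{\textbf{Upper bound.}}
Let $0\le T\le I$. As in Ref.~\cite{NS}, the inequalities $T\ge T^2$, $I-T\ge(I-T)^2$ and $|x|^2+|y|^2\ge\frac12|x+y|^2$ give
\[
\Tr(AT)+\Tr[B(I-T)]\ge\sum_{j,k}\Big(a_j|\langle u_j|T|u'_k\rangle|^2+b_k|\langle u_j|(I-T)|u'_k\rangle|^2\Big)\ge\tfrac12\Delta(A,B).
\]
By observation (b), $\Pe\ge\frac12\min\{\eta_0,\eta_1\}\,\Delta(\sigma_{0,\alpha}^{\otimes M},\sigma_{1,\beta}^{\otimes M})$ for all $\alpha,\beta$. Equation~\eqref{eq:rate} gives $E_+\le\xa$.

\paragraph{\textbf{Uniform pure-state ensembles.}}
Here $Q_s(\rho_i^{(0)}/N,\rho_j^{(1)}/N)=F_{ij}/N$ for every $s$, so $\xa=-\log F_\star$. The $K=N!$ operators $R_\beta:=N\sigma_{1,\beta}$ are projectors on a single labeled sample, and
\begin{equation}
\Tr(\sigma_{1,\beta}R_\beta)=1,\qquad
\Tr(\sigma_{0,\alpha}R_\beta)=\frac1N\sum_\lambda F_{\alpha(\lambda),\beta(\lambda)}\le F_\star .
\label{eq:pass}
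\end{equation}
Put these projectors in a list. Measure each sample in turn with $\{R,I-R\}$, where $R$ is currently first on the list. Call the outcome $I-R$ a failure, and delete $R$ when it fails. Report $0$ as soon as the list is empty. Report $1$ if it is still nonempty after the last sample.

On input $\sigma_{1,\beta}^{\otimes M}$ the projector $R_\beta$ cannot fail, so the test never errs. On input $\sigma_{0,\alpha}^{\otimes M}$ it errs only if the string of $M$ outcomes has at most $K-1$ failures. There are at most $(M+1)^{K-1}$ such strings. A string determines the projector used on every sample, so its probability is a product of $M$ single-sample probabilities. By Eq.~\eqref{eq:pass}, at least $M-K+1$ of them are at most $F_\star$. Observation (a) now gives Eq.~\eqref{eq:finite}. Hence $E_-\ge-\log F_\star=\xa$, also when $F_\star=0$. With the upper bound, $E=\xa$. \hfill$\square$

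\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

\paragraph{\textbf{Converse bounds.}}
The fidelity between a fixed pure state and a Haar-random one has law $d\mu=(d-1)(1-x)^{d-2}dx$ on $[0,1]$. For two $t$-designs, the mean of a polynomial of degree at most $t$ over any row or column of $(F_{ij})$ is therefore its $\mu$-integral. Let
\[
g(x):=c\,x^\tau\left(\frac{J(x)}{x-x_{\max}}\right)^2,\qquad\text{with $c>0$ chosen so that }\int g\,d\mu=1 .
\]
This polynomial has degree $t-1$ and is nonnegative on $[0,1]$, so the matrix $g(F_{ij})/N$ is doubly stochastic. Also $\int(x-x_{\max})g\,d\mu=0$, because $J$ is orthogonal to all polynomials of lower degree for the weight $x^\tau d\mu$. The Birkhoff--von Neumann theorem gives
\[
F_\star\ge\frac1{N^2}\sum_{i,j}F_{ij}\,g(F_{ij})=\int xg\,d\mu=x_{\max},
\]
so $E\le-\log x_{\max}$ by Theorem~\ref{thm:main}. If $\cos\vartheta_n$ is the largest zero of $P_n^{(d-2,\tau)}$, then $n\vartheta_n$ tends to the first positive zero of the Bessel function of order $d-2$~\cite{Szego}. Thus $1-x_{\max}=\sin^2(\vartheta_{\lceil t/2\rceil}/2)=O_d(t^{-2})$.

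For Eq.~\eqref{eq:converse}, apply observation (b) to labelings that attain $F_\star$. The label string is uniform under both hypotheses. Given the string, the two states are pure, and their fidelity $z$ has mean $F_\star^M$ over strings. Their least Bayes error is $\frac12[1-\sqrt{1-4\eta_0\eta_1z}]$~\cite{Helstrom}, which is convex and increasing in $z$. Jensen's inequality gives the claim.

\paragraph{\textbf{Achievability of the scaling.}}
We use the known construction of state designs from a simplex and a torus~\cite{Kuperberg,Iosue}. A Haar-random state can be written as $\sum_j\sqrt{x_j}\,e^{i\phi_j}\ket j$, with $x$ uniform on the open probability simplex, $\phi_1=0$, and $\phi_2,\dots,\phi_d$ uniform, all independent. Seymour and Zaslavsky~\cite{SZ} proved that, given finitely many continuous integrable functions on a path-connected space with a probability measure of full support, there is a finite subset over which each function averages to its integral. Let $X$ be such a subset of the open simplex for the monomials of degree at most $t+1$.

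Put $\theta=\pi/(t+1)$. Let $\cE_0$ consist of the states with $x\in X$, $\phi_1=0$ and $\phi_2,\dots,\phi_d\in\{0,2\theta,\dots,2t\theta\}$. These states are pairwise distinct. An entry of $\rho^{\otimes t}$ has the form $\prod_jx_j^{(m_j+n_j)/2}e^{i(m_j-n_j)\phi_j}$, with nonnegative integers satisfying $\sum m_j=\sum n_j=t$. Since $|m_j-n_j|\le t$, the discrete and continuous phase averages both vanish unless $m=n$. In that case the entry is a monomial of degree $t$ in $x$. So $\cE_0$ is a $t$-design. So is its image $\cE_1$ under the unitary that multiplies $\ket k$ by $e^{i\theta}$ for each $k>d/2$.

Take any $\rho$ in $\cE_0$, any $\rho'$ in $\cE_1$, and $j\le d/2<k$. The argument of $\rho_{jk}$ is an even multiple of $\theta$, and that of $\rho'_{jk}$ is an odd multiple. As $\theta\le\pi/2$, we get $|\rho_{jk}-\rho'_{jk}|\ge|\rho_{jk}|\sin\theta$. With $x$ the diagonal of $\rho$,
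\[
1-\Tr(\rho\rho')=\tfrac12\sum_{j,k}|\rho_{jk}-\rho'_{jk}|^2\ge\sin^2\theta\sum_{j\le d/2<k}x_jx_k .
\]
The right side does not involve $\rho'$, and each $x_jx_k$ with $j\neq k$ has mean $1/[d(d+1)]$ over $X$. Averaging along an optimal matching and using $\sin\theta\ge2/(t+1)\ge1/t$ gives
\[
E=-\log F_\star\ge1-F_\star\ge\frac{\lfloor d/2\rfloor\lceil d/2\rceil}{d(d+1)}\sin^2\theta\ge\frac1{6t^2}.
\]
\hfill$\square$

\end{document}
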